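\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\bit}{\{0,1\}}
\newcommand{\STOP}{\textsf{stop}}
\newcommand{\Out}{\mathrm{Out}}

\begin{document}
\title{Cheap Talk with Costly Memory:\\ When Two Players Can Replace a Mediator Exactly}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study pre-play conversation between two players who pay for the memory capacity of their machines, while time, randomization, and simultaneous messages are free. In a finite Bayesian game, every strictly individually rational communication equilibrium with rational probabilities is the exact outcome of an exact Nash equilibrium of this conversation, at every sufficiently small positive price of memory. No mediator, correlation device, switching cost, or cryptographic assumption is used. At price $\lambda$ per bit, the machines use $O(\log(1/\lambda))$ bits, which is optimal in the worst case for a fixed set of messages. If the game has rational data and some strictly individually rational communication equilibrium, then as memory becomes cheap the equilibrium outcomes converge to everything that a mediator can achieve. Players with free memory can in general achieve much less. The proof shows how players can force each other to forget. With a charge per state and no clock, conversation also sustains cooperation in a prisoner's dilemma repeated just twice, at arbitrarily small prices.
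\end{abstract}

\section{Introduction}

Two drivers are about to play chicken. If both swerve, each gets 6; if neither does, each gets 0; otherwise the one who swerves gets 2 and the other gets 7. A mediator can give them 5 each. He picks one of the three outcomes without a crash at random and tells each driver only his own move, and neither wants to disobey. Can the drivers get the same result just by talking? The traditional answer is no. Given everything that was said, their moves are independent, so a conversation can only select a Nash equilibrium, and no Nash equilibrium gives a total of more than $28/3$. But this argument assumes that the drivers remember what was said. Suppose that memory has a price, perhaps a tiny one. We show that there is then an equilibrium whose outcome is exactly the mediator's, and in which almost nothing is spent on memory.

Whether talk can replace a mediator has been a central question since correlated equilibrium (Aumann 1974) and communication equilibrium (Myerson 1982; Forges 1986) were introduced. The positive results are mainly of two kinds. Those of the first kind give the players an additional resource. This may be further players together with private channels (B\'ar\'any 1992; Forges 1990; Gerardi 2004; Abraham et al.\ 2006), a physical device such as an urn (Ben-Porath 1998), or correlated private signals supplied in advance (Vida and Forges 2013). Two players with none of these can do much less than a mediator, however long they talk (Aumann and Hart 2003).

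Results of the second kind restrict computation. Dodis, Halevi, and Rabin (2000) and Urbano and Vila (2002, 2004) replace the mediator of a two-player game by a cryptographic protocol. These results rest on unproved hardness assumptions; Hub\'a\v{c}ek, Nielsen, and Rosen (2013) study which assumptions are necessary. Moreover, the bound on computation is imposed from outside, running the protocol is free, and the usual solution concept ignores deviations with a small positive gain.

The machine games of Halpern and Pass (2015), which build on Rubinstein (1986), suggest a more demanding question. There a player may choose any machine, but pays for its complexity. Halpern and Pass intend the framework to guide the design of protocols, and in a longer version (2008) they relate the implementation of mediators to secure computation. However, they also show that machine games need not have equilibria at all. To remove the small gains that a cryptographic protocol leaves to a deviator, they suggest a cost for switching away from the recommended machine. We ask whether an ordinary cost, which treats the recommended machine like any other, can by itself make a mediator unnecessary.

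We prove that the cost of memory can. Our results concern two players who exchange simultaneous messages and pay only for memory capacity, measured in either bits or states.

First, every communication equilibrium with rational probabilities that is \emph{strictly individually rational} (each player can be punished in a way that hurts all his types) is the outcome of a Nash equilibrium at every small enough positive price (Theorem~\ref{thm:main}). Neither the outcome nor the equilibrium is approximate. Deviators may buy as much memory as they like, and the equilibrium expenditure tends to zero with the price. Conversely, every equilibrium outcome is a communication equilibrium.

Second, we identify the limit of the equilibrium outcomes as the price tends to zero, for games with rational data (Theorem~\ref{thm:limit}). If some communication equilibrium is strictly individually rational, the limit is the whole set of communication equilibria. For games of complete information we settle the remaining case too: the limit is then the convex hull of the Nash equilibria. Thus, the classical theory of two-player cheap talk is not the limit of the theory with small memory costs. We also show that, for a fixed set of messages, the number of bits that we use is of optimal order in the worst case (Theorem~\ref{thm:lower}).

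Third, in a repeated game talk can do more than a mediator. With a charge per state and no access to a round counter, it sustains full cooperation in undiscounted prisoner's dilemma with any number of rounds greater than one, however low the price (Theorem~\ref{thm:pd}). Here the expenditure is bounded but does not vanish.

Several of our ingredients are known. Unconditional cryptography against bounded memory goes back to Maurer (1992). Cachin, Cr\'epeau, and Marcil (1998) obtained oblivious transfer in that model, and Dodis, Quach, and Wichs (2023) showed that many rounds of talk allow the honest parties to have far less memory than the adversary. The first phase of our protocol uses their idea. Vida and Forges (2013) showed how to obtain communication equilibria from correlated signals, and our last phase is a variant of their construction.

Combining these ideas leads only to approximate equilibrium. A cheater is occasionally lucky, and memory that he has already bought costs him nothing to use. Our main technical contribution is a way of removing this error completely (Lemma~\ref{lem:forget}). The players randomly relabel their secrets and then fill their memories with a string that they must recite. They do this twice. For a deviator without extra memory, the distance from \emph{perfect} secrecy is then at most a constant times his probability of failing an audit. Filling an opponent's memory is an idea of Neyman (1985), also used by Papadimitriou and Yannakakis (1994) and, for secure erasure, by Perito and Tsudik (2010). To our knowledge, its use to turn approximate secrecy into perfect secrecy is new.

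\paragraph{Paper Outline}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:results} states the main theorem and derives its consequences. We construct the machines in Section~\ref{sec:machines} and analyze deviations in Section~\ref{sec:analysis}. Section~\ref{sec:pd} treats prisoner's dilemma, and Section~\ref{sec:conclusion} lists open questions.

\section{A Framework for Cheap Talk with Costly Memory}\label{sec:model}

\subsection{Bayesian Games and Mediators}

Let $G$ be a two-player Bayesian game with finite type space $T=T_1\times T_2$, finite action space $A=A_1\times A_2$, prior $\Pr$, and payoffs $u_i:T\times A\to[0,1]$. Each type of each player has positive probability. We always write $j$ for the opponent of $i$. Logarithms are to base 2.

An \emph{outcome} $\mu$ assigns a distribution $\mu(\cdot\mid t)$ on $A$ to each $t\in T$. It gives type $t_i$ the payoff
\[
V_i(t_i)=\sum_{t_j,\,a}\Pr(t_j\mid t_i)\,\mu(a\mid t)\,u_i(t,a).
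\]
We can think of $\mu$ as a mediator who collects reports and makes private recommendations.

\begin{dfn}[Communication equilibrium]
The outcome $\mu$ is a \emph{communication equilibrium} if, for all $i$, all types $t_i,t_i'$, and all $f:A_i\to A_i$,
\[
\sum_{t_j,\,a}\Pr(t_j\mid t_i)\,\mu(a\mid t_i',t_j)\,u_i(t,f(a_i),a_j)\le V_i(t_i).
\]
It is \emph{strictly individually rational} if there are $\gamma>0$ and (randomized) strategies $\tau_1,\tau_2$ of $G$ such that, for all $i$, $t_i$, and $a_i$,
\begin{equation}\label{eq:ir}
\sum_{t_j}\Pr(t_j\mid t_i)\,u_i(t,a_i,\tau_j(t_j))\le V_i(t_i)-\gamma .
\end{equation}
\end{dfn}

With complete information ($|T|=1$), communication equilibria are correlated equilibria, and strict individual rationality says that each player gets more than his minmax value.

\subsection{Cheap-Talk Machine Games}

After learning their types, the players hold a \emph{conversation}. At each stage, each sends a finite string, simultaneously. A message that begins with \STOP\ is \emph{final}. The conversation ends after the first stage that contains a final message, and the players then choose their actions in $G$. An endless conversation gives both players payoff 0.

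\begin{dfn}[Machine]
A \emph{machine} $M$ has a finite set of states, an initial state, and a randomized rule. The rule takes as input the player's type, the current state, and the pair of messages sent at the previous stage (empty at the first stage). It returns a new state and a message or, if the conversation has ended, an action. We write $|M|$ for the number of states. A \emph{clocked machine} is defined in the same way, except that its rule may also depend on the stage number.
\end{dfn}

Coin tosses are free, but remembering them takes states. An interactive Turing machine that keeps $s$ bits from one stage to the next is a machine with $2^s$ states. We do not require rules to be computable, which only gives a deviator more options. The machines that we construct for the main theorem are Turing machines with fair coins and no clock, and they withstand deviations to clocked machines too. They use a finite set of messages that is independent of the price, so the previous pair of messages gives them only a bounded amount of free storage.

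\subsection{Nash Equilibrium in Cheap-Talk Machine Games}

Fix a price $\lambda>0$. In the game $G^{\rm bit}_\lambda$, each player $i$ chooses a machine $M_i$ before learning his type. His utility is his expected payoff in $G$ minus $\lambda\lceil\log|M_i|\rceil$. The game $G^{\rm state}_\lambda$ is the same, with Rubinstein's charge $\lambda|M_i|$. A statement about $G_\lambda$ applies to both games. The charge is for capacity: it depends on the machine and not on the particular run, as in Halpern and Pass's treatment of prisoner's dilemma.

A pair of machines \emph{has an outcome} if its conversation ends with probability 1 for every $t\in T$; the outcome is then the induced distribution of actions for each $t$. Let $\Out(G_\lambda)$ be the set of outcomes of Nash equilibria of $G_\lambda$. The revelation principle can fail in general machine games, but the following form of it holds here.

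\begin{prop}\label{prop:rev}
Every element of $\Out(G_\lambda)$ is a communication equilibrium.
\end{prop}

\begin{proof}
Given $t_i,t_i'$, and $f$, modify $M_i$ so that on type $t_i$ it behaves as it would on $t_i'$ and then applies $f$ to its action. The number of states is unchanged, so this cannot raise $i$'s payoff.
\end{proof}

The next example shows why a converse does not follow from the security of a protocol.

\begin{example}[Chicken]\label{ex:chicken}
Divide the following payoffs by 7, so that they lie in $[0,1]$.
\begin{center}
\begin{tabular}{c|cc}
 & $C$ & $D$\\ \hline
$C$ & $(6,6)$ & $(2,7)$\\
$D$ & $(7,2)$ & $(0,0)$
\end{tabular}
\end{center}
The uniform distribution $\mu^*$ on $(C,C)$, $(C,D)$, and $(D,C)$ is a strictly individually rational correlated equilibrium, and is not a mixture of Nash equilibria. Take any machines with outcome $\mu^*$. The probability of a run is a product of one factor for each machine, so the states and actions of the two machines are independent given the whole transcript. Hence there is a transcript of positive probability after which some player is not best responding. A clocked machine needs only one spare bit to check whether this transcript occurs. So a spare bit has positive value to such a machine, no matter how secure the protocol is. \qed
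\end{example}

\section{Replacing the Mediator}\label{sec:results}

We can now state our main result.

\begin{thm}\label{thm:main}
Let $\mu$ be a strictly individually rational communication equilibrium of $G$ with rational probabilities. For all sufficiently small $\lambda>0$, the game $G_\lambda$ has a Nash equilibrium with outcome $\mu$. Each player pays $O(\lambda\log(1/\lambda))$ for memory in $G^{\rm bit}_\lambda$, and $\lambda^{\Omega(1)}$ in $G^{\rm state}_\lambda$. The machines use a finite set of messages independent of $\lambda$, and the expected length of the conversation is polynomial in $1/\lambda$. The implied constants depend on $G$ and $\mu$.
\end{thm}

The theorem follows from a statement that does not mention prices. It says that a player's best payoff, as a function of his memory, has a kink at the size of the recommended machine: extra memory is worth very little, and missing memory is expensive.

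\begin{thm}\label{thm:kink}
For $G$ and $\mu$ as above, there are an integer $B\ge2$, powers of two $n_1,n_2$, and a finite set of messages with the following property. For all powers of two $k\ge B$ and $E\ge k^B$, there are machines $M_1,M_2$ that use only these messages, have $K_i=n_iE$ states, talk for $O(k^{15}+\log E)$ stages in expectation, and have outcome $\mu$. If $i$ uses a clocked machine with $K'\le2^k$ states against $M_j$, then each type $t_i$ gets an expected payoff in $G$ of at most
\[
\begin{cases}
V_i(t_i)+\dfrac Bk\min\Big\{1,\dfrac{K'}{K_i}-1\Big\}&\text{if }K'\ge K_i,\\[2ex]
V_i(t_i)-\dfrac1B\Big(1-\dfrac{K'}{K_i}\Big)&\text{if }K'\le K_i.
\end{cases}
\]
\end{thm}

We prove Theorem~\ref{thm:kink} in Sections~\ref{sec:machines} and~\ref{sec:analysis}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $G^{\rm bit}_\lambda$, let $k$ be the least power of two that is at least $B/\lambda$, and let $E=k^B$. Then $\log K_i=O(\log(1/\lambda))$. For small $\lambda$ we have $K_i\le2^k$ and $\lambda\log K_i\le1/(2B)$. Consider a deviation with $K'$ states. If $K'>2^k$, it costs more than 2 and is unprofitable. If $K_i\le K'\le2^k$, it gains at most $\lambda\log(K'/K_i)$, since $\min\{1,x-1\}\le\log x$ for $x\ge1$. As $K_i$ is a power of two, the extra charge is at least this much. If $K'<K_i$, the deviation gains nothing in $G$. It saves money only if $K'\le K_i/2$, and then it loses at least $1/(2B)\ge\lambda\log K_i$.

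For $G^{\rm state}_\lambda$, let $k$ be the greatest power of two with $k^{B+1}\le1/\lambda$, and let $E$ be the least power of two that is at least $B/(\lambda k)$. Then $E\ge k^B$ and $\lambda K_i=O(1/k)$. For small $\lambda$ we have $k\ge B$, $\lambda K_i\le1/B$, and $\lambda2^k\ge2$. Again, machines with more than $2^k$ states are too expensive. Up to that size, each added state gains at most $B/(kK_i)\le\lambda$, and each removed state loses at least $1/(BK_i)\ge\lambda$.
\end{proof}

Together with Proposition~\ref{prop:rev}, this determines what talk achieves when memory is cheap. Convergence below is in the Hausdorff metric.

\begin{thm}\label{thm:limit}
Suppose that the prior and payoffs of $G$ are rational, and let $\lambda\downarrow0$.
\begin{enumerate}
\item[(a)] If some communication equilibrium is strictly individually rational, then $\Out(G_\lambda)$ converges to the set of all communication equilibria.
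\item[(b)] If none is, and $G$ has complete information, then $\Out(G_\lambda)$ converges to the convex hull of the Nash equilibrium outcomes of $G$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Every communication equilibrium $\mu$ satisfies (\ref{eq:ir}) with $\gamma=0$: fix a type $t_i^0$, and let $\tau_j(t_j)$ be the marginal of $\mu(\cdot\mid t_i^0,t_j)$ on $A_j$. Both sides of (\ref{eq:ir}) are linear in $(\mu,\tau,\gamma)$. Thus, mixing $\mu$ with a strictly individually rational equilibrium gives another one. So these equilibria form a dense, relatively open subset of the rational polytope of communication equilibria, and their rational points are dense as well. For any $\epsilon>0$, apply Theorem~\ref{thm:main} to a finite $\epsilon$-net of such points. Proposition~\ref{prop:rev} gives the other inclusion.

(b) By convexity, some player $i$ gets exactly his minmax value in every correlated equilibrium. He can get at least this much with one state, by stopping at once and best responding. By Proposition~\ref{prop:rev}, he therefore uses one state in every equilibrium that has an outcome. His action then depends only on the last pair $h$ of messages and fresh coins, so the two actions are independent given $h$. Either player can change his action at $h$ at no cost. Hence play given any $h$ of positive probability is a Nash equilibrium of $G$, and the outcome lies in the convex hull.

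Conversely, take a mixture of Nash equilibria with dyadic weights. Let each player send \STOP\ followed by a uniform string, and play the equilibrium selected by the XOR of the two strings (any other message counts as the zero string). Neither player can affect the distribution of the selection, and each uses one state. So this is an equilibrium at every price, and such mixtures are dense in the convex hull.
\end{proof}

The machines must grow as memory becomes cheaper. The next result shows that logarithmically many bits can be necessary.

\begin{thm}\label{thm:lower}
Let $G$ be chicken. If an equilibrium of $G^{\rm bit}_\lambda$ has outcome $\mu^*$ and uses a finite set $\Sigma$ of messages, then one of its machines has at least $1/(42\lambda)-\lceil\log(|\Sigma|^2+1)\rceil$ states.
\end{thm}

\begin{proof}
Given the transcript, the actions are independent and $(D,D)$ is impossible. So after every possible transcript, some player is certain to play $C$. Since $(C,C)$ has probability $1/3$, there is a player $i$ such that, with probability at least $1/6$, $i$ plays $C$ and the transcript makes it certain that $j$ plays $C$.

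Let $i$ run $M_i$, and also store a pair of messages and the set of states of $M_j$ that are possible given the transcript up to that pair. On reading the next pair, he can update this set using the rule of $M_j$. This takes at most $|M_j|+\lceil\log(|\Sigma|^2+1)\rceil$ extra bits. At the end, he knows whether $j$ is certain to play $C$, and if so he plays $D$. He gains at least $\frac16\cdot\frac17$, which cannot exceed the price of the extra bits.
\end{proof}

\section{The Equilibrium Machines}\label{sec:machines}

Fix $\mu$, $\tau$, and $\gamma$ as in (\ref{eq:ir}). By decreasing $\gamma$, we may assume that $\tau$ has dyadic probabilities. We first describe private signals, called \emph{kits}, that would let the players do the mediator's job. The players make their kits out of simpler signals, called \emph{shares}, and they make their shares by talking.

\subsection{Kits}

The kits are authenticated one-time truth tables (Ishai et al.\ 2013). As in Halpern and Teague (2004) and Vida and Forges (2013), most kits are blanks, and a player cannot tell in advance which ones.

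Let $\Omega$ be the set of bit strings of some large length. Choose $\Omega_0\subseteq\Omega$ whose size is a common denominator of the probabilities in $\mu$, with $\rho=|\Omega_0|/|\Omega|\le\gamma/2$. Choose a function $o=(o_1,o_2)$ on $T\times\Omega$ such that $o(t,\omega)$ has distribution $\mu(\cdot\mid t)$ for $\omega$ uniform in $\Omega_0$, and $o(t,\omega)=(\bot,\bot)$ for $\omega\notin\Omega_0$. Write types, actions, and $\bot$ as $\ell$-bit strings, where $2^{-\ell}\le\gamma/2$. In the argument of $o$, a string that does not encode a type is read as some fixed type.

A \emph{key} consists of a pad $\pi\in\bit^\ell$ and a password $w(v)\in\bit^\ell$ for each $v\in\bit^\ell$. The \emph{codeword} of a string $a$ under this key is $(a\oplus\pi,\,w(a\oplus\pi))$. Imagine a dealer who chooses, uniformly and independently, an element $\omega\in\Omega$, masks $r=(r_1,r_2)\in\bit^{2\ell}$, and a key for each player and each $s\in\bit^{2\ell}$. Player $i$'s \emph{kit} $\kappa_i$ consists of
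\begin{itemize}
\item his mask $r_i$ and his own keys; and
\item for each $s$, the codeword of $o_j(s\oplus r,\omega)$ under $j$'s key for $s$.
\end{itemize}
Let $\zeta_i$ consist of $\omega$, $r_j$, and those entries in $j$'s password lists that were not used to form $\kappa_i$. The dealer's choices can be recovered from $(\kappa_i,\zeta_i)$, and every pair of bit strings of the right lengths arises. Therefore:
\begin{itemize}
\item[(K)] For each $i$, the strings $\kappa_i$ and $\zeta_i$ are uniform and independent, and together they determine $\kappa_j$.
\end{itemize}
We write $\kappa_2=\Phi(\kappa_1,\zeta_1)$.

\subsection{Shares}

Let $I$ be the set of values of $\zeta_1$, let $N=|I|\ge2$, and let $Y$ be the set of values of $\kappa_2$. A \emph{share} of player 1 is a table $y=(y_c)_{c\in I}\in Y^I$. A share of player 2 is a pair $(c,v)\in I\times Y$. The two \emph{match} if $y_c=v$. Let $n_i$ be the number of shares of player $i$, and let $U(x^*)$ be the uniform distribution on the shares that match $x^*$.

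A \emph{relabeling} is an element $g=(d,h)$ of $\Gamma=I\times Y^I$. It acts on shares by
\[
(gy)_{c\oplus d}=y_c\oplus h_c,\qquad g(c,v)=(c\oplus d,\,v\oplus h_c).
\]
This is the usual rerandomization of oblivious transfer (compare Beaver 1995). Two facts are immediate.
\begin{itemize}
\item[(S1)] If $x'\ne x^*$ are shares of the same player, then a share drawn from $U(x^*)$ fails to match $x'$ with probability at least $1/N$.
\item[(S2)] A relabeling permutes each player's shares, and preserves both matching and non-matching. A uniform relabeling takes any share to a uniform share, and any matching pair to a uniform matching pair.
\end{itemize}
Put $B_0=4N|\Gamma|^2$, and let $\delta\le\gamma/(4B_0)$ be a power of $1/2$. Nothing so far depends on $k$ or $E$.

\subsection{The Conversation}

Apart from \STOP, each message consists of a label that names the current step and a possibly empty content. A machine regards its opponent's message as \emph{improper} if the label differs from its own or the content is not of the prescribed form. If $M_i$ sees an improper message or a failed check, it \emph{punishes}: it sends \STOP\ and plays $\tau_i$. It also plays $\tau_i$ if the opponent ends the conversation before it does. In a \emph{lottery}, both players send uniform bit strings and the result is their XOR (Aumann and Maschler 1995).

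The conversation is a sequence of \emph{epochs}. Each starts afresh and has up to five phases.

\paragraph{Phase 1: Transfer.}
The players make up to $k^8$ attempts to obtain matching shares. In an attempt, player 1 privately chooses an index $m_c\in\{1,\dots,k^7\}$ for each $c\in I$, and player 2 privately chooses one pair $(c,m)$. All choices are uniform and independent. Player 1 then sends independent uniform symbols $z_{c',m'}\in Y$, one per stage, for all $c'\in I$ and $m'\le k^7$. She keeps the table with entries $y_{c'}=z_{c',m_{c'}}$, and player 2 keeps $(c,z_{c,m})$. Next, player 1 announces her indices, one bit per stage. Player 2 says ``yes'' if $m=m_c$, and ``no'' otherwise. After a ``yes'', what they kept becomes their shares.

If all the answers are ``no'', player 1 chooses a fresh uniform table $y$ and a uniform $c$, and announces $(c,y_c)$ as player 2's share. The phase is padded with empty messages so that its length is always the same.

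\paragraph{Phase 2: Forgetting.}
The players do the following twice. They choose a relabeling $g$ by lottery and apply it to their shares. Then they hold a \emph{recitation}, which has three steps.
\begin{enumerate}
\item They choose a string $e$ of $\log E$ bits by lottery, one bit per stage, and memorize it.
\item They both send empty contents for one stage, the \emph{silent stage}.
\item They both send $e$, one bit per stage, and check that they agree.
\end{enumerate}

\paragraph{Phase 3: Audit.}
The players hold a lottery with $1/\delta$ possible results. If the result is zero, they go on to Phase 4. Otherwise they announce their shares in a single stage, check that these match, and begin a new epoch.

\paragraph{Phase 4: Dealing.}
Player 1 chooses a kit $\kappa_1$ and an element $\zeta\in I$, uniformly and independently, and announces the list
\begin{equation}\label{eq:list}
L_c=\Phi(\kappa_1,\zeta\oplus c)\oplus y_c\qquad(c\in I).
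\end{equation}
Player 2, whose share is $(c,v)$, takes $L_c\oplus v$ as his kit. They hold another lottery with $1/\delta$ results, and go on to Phase 5 if the result is zero. Otherwise player 1 announces $(y,\kappa_1,\zeta)$, player 2 checks that $y$ matches his share and that (\ref{eq:list}) holds for every entry, and a new epoch begins.

\paragraph{Phase 5: Exchange.}
Each player $i$ announces $s_i=t_i\oplus r_i$. At the next stage, each sends the codeword that his kit lists for $s=(s_1,s_2)$. Player $i$ checks that he has received the codeword of an element of $A_i\cup\{\bot\}$ under his key for $s$. If it is $\bot$, he begins a new epoch. If it is an action, he sends \STOP\ and plays that action.

\medskip
When both players follow these rules, no check ever fails. By (K), each epoch ends the conversation with probability $\delta^2\rho$, and the actions then have distribution $\mu(\cdot\mid t)$. An epoch has $O(k^{15}+\log E)$ stages. All of Phase 1 can use a single label, as can each step of a recitation, so the set of messages does not depend on $k$ or $E$.

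We must also check that $K_i=n_iE$ states suffice. A machine can read the current step from its own last label, so states can be reused between steps. In Phase 1 it stores a counter, at most $N$ indices, and a bounded amount of other data. This takes $O(k^{7N+15})$ states, which is at most $E$ if $B$ is large. Phases 3--5 and stopping take a bounded number of states. While memorizing or reciting, a machine stores its share and a proper prefix or suffix of $e$; there are $E-1$ strings of length less than $\log E$. At the silent stage it stores its share and all of $e$, and its memory is exactly full.

\section{Why No Deviation Pays}\label{sec:analysis}

Fix a player $i$, a type $t_i$, and $K'\le2^k$, and assume that $k$ is sufficiently large. All probabilities are conditional on $t_i$. Write $V=V_i(t_i)$, $n=n_i$, and $K=K_i$. Let $W$ be the supremum of the expected payoffs in $G$ that type $t_i$ can get against $M_j$ with a clocked machine of at most $K'$ states, and put
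\[
\Delta=\max\{W-V,0\},\qquad \chi=\min\big\{1,\max\{K'/K-1,0\}\big\}.
\]
Fixing the coins of a clocked machine gives a deterministic clocked machine with the same states. So it suffices to consider a deterministic clocked machine with $K'$ states, which we call the \emph{deviator}. We follow it through the first epoch. Since $M_j$ contributes uniform strings to the lotteries, we may regard all their results as drawn independently in advance.

The deviator is \emph{caught} if a final message, an improper message, or a failed check makes $M_j$ play $\tau_j$. We use two bounds repeatedly. Both apply on any event which, jointly with the deviator's view on that event, is independent of $t_j$. If the deviator is caught, its expected payoff is at most $V-\gamma$, by (\ref{eq:ir}). If a new epoch begins, its expected payoff is at most $V+\Delta$, because its continuation is again a clocked machine with $K'$ states. The independence is automatic before Phase 5, since no earlier message of $M_j$ depends on $t_j$.

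The \emph{position} at the end of Phase 1 or Phase 2 is the pair $(\xi,x)$, where $\xi$ is the deviator's state together with the last pair of messages, and $x$ is $j$'s share. If the deviator has been caught, the position is just the symbol ``caught''. These phases have fixed length, so the position determines the distribution of the rest of the run whenever the deviator has not been caught. If it has been caught, we credit it with the upper bound $V-\gamma$.

\begin{dfn}
A random position is \emph{opaque} if, outside the event ``caught'', there is a random share $x^*$ of player $i$ such that $x$ has distribution $U(x^*)$ given $(\xi,x^*)$.
\end{dfn}

Thus, in an opaque position the deviator knows no more than a share would tell it. Opacity is preserved by taking mixtures, and by replacing $\xi$ with a function of $\xi$, which may take the value ``caught''. All distances below are total variation distances.

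\subsection{The Transfer Is Almost Opaque}

We use the following decomposition (G\"o\"os et al.\ 2016; Coretti et al.\ 2018), whose short proof we include.

\begin{lemma}\label{lem:cells}
Let $f$ be a function on $Y^P$ with at most $q$ values, where $P$ is finite, and let $\beta,\theta\in(0,1)$. Apart from an exceptional set of density at most $\beta$, the set $Y^P$ can be partitioned into cells on which $f$ is constant, with the following property. Each cell has a set $F\subseteq P$ of at most $\theta^{-1}\log(q/\beta)$ coordinates that are constant on it, and for $z$ uniform in the cell,
\[
\Pr[z_J=y]\le\big((1+\theta)/|Y|\big)^{|J|}\quad\text{for all }J\subseteq P\setminus F\text{ and }y\in Y^J.
\]
\end{lemma}

\begin{proof}
Suppose that the remaining part $S$ of some fiber of $f$ has density greater than $\beta/q$. Choose a maximal $F$, possibly empty, such that some $y\in Y^F$ satisfies $\Pr_{z\in S}[z_F=y]\ge((1+\theta)/|Y|)^{|F|}$. Remove $\{z\in S:z_F=y\}$ as a cell. Maximality gives the displayed inequality. The cell has density at most $|Y|^{-|F|}$, so $(1+\theta)^{|F|}\le q/\beta$. This bounds $|F|$, since $\log(1+\theta)\ge\theta$. Repeat until no such $S$ remains.
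\end{proof}

\begin{lemma}\label{lem:transfer}
The position at the end of Phase 1 is within $1/k$ of an opaque position.
\end{lemma}

\begin{proof}
Suppose first that $i=1$. Whatever indices are announced, an attempt succeeds with probability $k^{-7}$ for each value of player 2's choice $c$. Thus, given a transcript with a successful attempt, $c$ is uniform. Player 2's share then has distribution $U(x^*)$, where $x^*$ is the table of symbols at the announced indices. The probability that all the answers are ``no'' is at most $(1-k^{-7})^{k^8}\le1/k$.

Now suppose that $i=2$. Fix the history before an attempt. Let $f(z)$ be the deviator's state just after it reads the last symbol of the stream $z$, or ``caught''. Apply Lemma~\ref{lem:cells} with $q=2^{k+1}$, $\beta=1/(3k^9)$, and $\theta=1/(3Nk)$, and treat each exceptional stream as a cell by itself. For large $k$, the other cells have $|F|\le6Nk^2$. Call the attempt \emph{bad} if $z$ is exceptional or if two of the coordinates $(c,m_c)$ lie in $F$. The indices are independent of $z$, so the probability that some attempt is bad is at most
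\[
k^8\Big(\frac1{3k^9}+\Big(\frac{6Nk^2}{k^7}\Big)^2\Big)\le\frac2{3k}.
\]
Condition on the cells and indices of all the attempts made, and suppose that none is bad. These data determine the deviator's answers. If it says ``yes'', they also determine its final state, and the accepted stream is uniform in its cell. At most one entry of player 1's table comes from $F$, and that entry is fixed. The other entries are jointly within $1-(1+\theta)^{-N}\le1/(3k)$ of uniform. So the table is within $1/(3k)$ of a mixture of distributions $U(x^*)$. If all the answers are ``no'', the table has distribution exactly $U(x^*)$ for the announced share $x^*$. Adding the errors proves the lemma.
\end{proof}

\subsection{Two Recitations Remove the Error}

We come to the central step. After Phase 1 the deviator may, with small probability, know its opponent's share. The first recitation leaves it room for just one share of its own. It can still choose \emph{which} matching share to keep, and this choice may carry information. But once it has forgotten everything else, it cannot choose again without risking the audit. The second relabeling and recitation then erase the information in the choice.

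Among the nonzero results of the Phase 3 lottery, fix one that minimizes the probability that the deviator is caught by the end of the audit. Call this minimum probability $\varphi$.

\begin{lemma}\label{lem:forget}
The position at the end of Phase 2 is within $B_0(\varphi+\chi/k)$ of an opaque position. Moreover, $\varphi\ge(1-K'/K)/B_0$.
\end{lemma}

\begin{proof}
Let $(\xi_0,x_0)$ be the position after Phase 1. Let $g_1,g_2$ be the two relabelings and $e=(e_1,e_2)$ the two recited strings. Let $\sigma_l$ be the deviator's state at the end of the $l$th silent stage. Define $Q_l(e_l)$ to be the set of states from which, after a proper silent stage, it recites $e_l$ correctly when its opponent does. For each $l$ these sets are disjoint: at the first bit where two strings differ, the deviator has seen the same messages, and so sends the same bit.

Fix $e$. Let $\varphi(e)$ be the conditional probability of being caught by the end of the audit, and let $d(e)$ be the distance of the conditional position after Phase 2 from the set of opaque positions. If $(\xi_0,x_0)$ were opaque with witness $x^*$, the later position would be opaque with witness $g_2g_1x^*$. This is because the deviator's behavior in Phase 2 is determined by $\xi_0$, $g_1$, $g_2$, and $e$. So Lemma~\ref{lem:transfer} gives
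\begin{equation}\label{eq:crude}
d(e)\le1/k\quad\text{for every }e.
\end{equation}

Say that $\sigma\in Q_1(e_1)$ \emph{represents} a share $x'$ of player $i$ if, starting from $\sigma_1=\sigma$, for \emph{every} $g_2$ the deviator reaches the audit without being caught and properly announces $g_2x'$. This is well defined, since no message that it receives before announcing depends on $j$'s share. Call $e$ \emph{complete} if every share of $i$ is represented by a state in $Q_1(e_1)$.

\medskip\noindent\emph{Claim 1. If $e$ is not complete, then $\varphi(e)\ge2/B_0$.}

Let $x'$ be a share that is not represented. Replace $(\xi_0,x_0)$ by an opaque position with witness $x^*$; this changes $\varphi(e)$ by at most $1/k$. Suppose that the deviator has not yet been caught. With probability $1/n$, we have $g_1x^*=x'$. Given $\xi_0$, $x^*$, and such a $g_1$, there is at least one $g_2$ for which the deviator is caught or announces a share other than $g_2x'$. Player $j$'s share then has distribution $U(g_2x')$. By (S1), and since $n\le|\Gamma|$,
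\[
\varphi(e)\ge\frac1{n|\Gamma|N}-\frac1k\ge\frac2{B_0}.
\]

\noindent\emph{Claim 2. If $e$ is complete, then $|Q_1(e_1)|\ge n$ and $|Q_2(e_2)|\ge n$. If both are equalities, then $d(e)\le\varphi(e)$.}

A state represents at most one share, which gives the first inequality. The share announced in the audit is a partial function $\alpha$ of $\sigma_2\in Q_2(e_2)$. By completeness $\alpha$ is onto, which gives the second. Suppose that both are equalities. Then every $\sigma\in Q_1(e_1)$ represents a share $x(\sigma)$, and $\alpha$ is a bijection. By (S2), the deviator survives the audit exactly when it gets through the first recitation and $x(\sigma_1)$ matches $g_1x_0$. This event has probability $1-\varphi(e)$ and is determined before $g_2$ is drawn. Conditional on it, the pair
\[
\big(g_2x(\sigma_1),\ g_2g_1x_0\big)
\]
is an exactly uniform matching pair. Its second component is $j$'s share. Its first component determines $\sigma_2=\alpha^{-1}(g_2x(\sigma_1))$, and hence the deviator's state and the last messages at the end of Phase 2. So the position is opaque conditional on this event, and $d(e)\le\varphi(e)$.

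\medskip
It remains to count states. Let $p$ be the probability that $e$ is not complete. By Claim 1, $p\le B_0\varphi/2$. Let $p_l^-$ and $p_l^+$ be the fractions of strings $e_l$ with $|Q_l(e_l)|<n$ and $|Q_l(e_l)|>n$, respectively. By Claim 2, $p_l^-\le p$. Disjointness gives $E(n+p_l^+-np_l^-)\le K'$. Since $K=nE$, it follows that
\[
0\le p_l^+\le n\,(K'/K-1+p).
\]
In particular $p\ge1-K'/K$, which proves the second assertion. It also follows that the probability that $|Q_l(e_l)|>n$ for some $l$ is at most $2n(\chi+p)$. Use (\ref{eq:crude}) when this happens or $e$ is not complete, and use Claim 2 otherwise. The average of $d(e)$ is then at most
\[
\varphi+\frac{(2n+1)p+2n\chi}k\ \le\ \varphi+p+\frac{2n\chi}k\ \le\ B_0\Big(\varphi+\frac\chi k\Big).
\]
Since mixtures of opaque positions are opaque, this proves the first assertion.
\end{proof}

\subsection{Play from an Opaque Position}

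\begin{lemma}\label{lem:rest}
Suppose that the position after Phase 2 is opaque and independent of $t_j$, and that the result of the Phase 3 lottery is zero. Then the deviator's expected payoff is at most $V+(1-\delta\rho)\Delta$.
\end{lemma}

\begin{proof}
Condition on $\xi$ and the witness $x^*$. If the deviator is caught before a well-formed list has been announced, its payoff is less than $V$. Call a list \emph{valid} if it has the form (\ref{eq:list}) for some $(\kappa_1,\zeta)$, where we take $y=x^*$ if $i=1$. If $i=2$, the list is always valid.

Suppose that the list is not valid. Any explanation of it must use a table other than $x^*$. By (S1), the check in Phase 4, if it takes place, catches the deviator with probability at least $1/N$. Since $\delta\le(1-\delta)\gamma/N$, the payoff is at most
\[
\delta(V+1)+(1-\delta)(V+\Delta-\gamma/N)\le V+(1-\delta)\Delta .
\]

Now suppose that the list is valid. If the Phase 4 lottery is nonzero, the payoff is at most $V+\Delta$. So it suffices to bound the payoff from Phase 5 by $V+(1-\rho)\Delta$.

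We claim that, given $\xi$, $x^*$, and the messages so far, a kit $\kappa_i$ is fixed and $\kappa_j$ is obtained from it using a uniform $\zeta_i$, as in (K). If $i=1$, fix a pair $(\kappa_1,\zeta)$ that explains the list. Player 2's index $c$ is uniform, and hence so is $\zeta_1=\zeta\oplus c$. If $i=2$ and $x^*=(c,v)$, then $\kappa_1$ and $\zeta\oplus c$ are uniform and independent, so the kits have the dealer's distribution, with $\kappa_2=L_c\oplus v$. The other entries of the list are masked by independent uniform strings. The claim then follows from (K).

If the deviator is caught at the first stage of Phase 5, its payoff is at most $V-\gamma$, since $r_j$ masks $t_j$. Otherwise condition also on $s$. Then $t_j$ still has its original distribution, while $\omega$ and $j$'s unused passwords are uniform and independent of it. The deviator's next message is now fixed, and there are two cases.

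Suppose that this message is not the prescribed codeword with the proper label. With probability at least $1-\rho-2^{-\ell}\ge1-\gamma$, we have $\omega\notin\Omega_0$ and the message is final, is improper, or has a wrong password. This event is independent of $t_j$. On it, the deviator receives the codeword of $\bot$ and is caught. So its payoff is at most $(V-\gamma)+\gamma=V$.

Suppose instead that it sends the prescribed message. With probability $1-\rho$, both players receive $\bot$ and a new epoch begins, with nothing revealed about $t_j$. With probability $\rho$, the recommendations have distribution $\mu(\cdot\mid t_i',t_j)$, where $t_i'$ is the type read from $s_i\oplus r_i$. The deviator learns only its own recommendation, and $M_j$ stops and obeys. Since $\mu$ is a communication equilibrium, the payoff in this event is at most $V$. The total is at most $V+(1-\rho)\Delta$.
\end{proof}

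\begin{proof}[Proof of Theorem~\ref{thm:kink}]
The outcome, the length of the conversation, and the number of states were verified in Section~\ref{sec:machines}. Given any nonzero result of the Phase 3 lottery, the deviator's expected payoff is at most $V+\Delta-\gamma\varphi$. Given the result zero, we apply Lemmas~\ref{lem:forget} and~\ref{lem:rest}, using the fact that payoffs lie in $[0,1]$. Thus, the deviator's expected payoff exceeds $V$ by at most
\begin{multline*}
(1-\delta)(\Delta-\gamma\varphi)+\delta\Big((1-\delta\rho)\Delta+B_0\varphi+\frac{B_0\chi}k\Big)\\
\le(1-\delta^2\rho)\Delta-\frac{\gamma\varphi}4+\frac{\delta B_0\chi}k .
\end{multline*}
Taking the supremum over deviators gives $\Delta\le B_0\chi/(\delta\rho k)$, which is the first bound. If $K'\le K$, then $\chi=0$ and so $\Delta=0$. The same inequality and Lemma~\ref{lem:forget} now show that the deviator loses at least $\gamma(1-K'/K)/(4B_0)$. It remains to choose $B$ larger than $B_0/(\delta\rho)$, $4B_0/\gamma$, $7N+16$, and the lower bounds on $k$ used above.
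\end{proof}

\section{Cooperation in Finitely Repeated Prisoner's Dilemma}\label{sec:pd}

Proposition~\ref{prop:rev} says that, in a game played once, talk achieves no more than a mediator. In a repeated game it can achieve more, because the players can make each other forget which round it is.

We use the payoffs of Halpern and Pass: 3 each for $(C,C)$, $-3$ each for $(D,D)$, and otherwise 5 for the defector and $-5$ for the cooperator. Their cooperative equilibrium requires the charge for memory to be at least the discounted gain from defecting in the last round. For a fixed number of rounds, this fails once memory is cheap enough. Conversation removes the requirement.

Let the game be played for $R$ rounds without discounting, with a conversation before each round. A machine may change state when it acts, and at the start of each later conversation it reads the last pair of actions in place of a pair of messages. Machines have no clock. A player's utility is his total payoff minus $\lambda|M_i|$.

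\begin{thm}\label{thm:pd}
For every $R\ge2$ and every $\lambda\in(0,1]$, this game has a Nash equilibrium in which both players cooperate in every round and each pays less than 4 for memory.
\end{thm}

\begin{proof}
Choose a power of two $E$ with $2\le\lambda E<4$. The equilibrium machine holds one recitation of $\log E$ bits, stops, and plays $C$. If the recitation is disrupted, or if the previous round was not $(C,C)$, it stops at once and plays $D$. As in Section~\ref{sec:machines}, $E$ states suffice.

Consider a possibly randomized deviation with $K'$ states. For $a\in\{C,D\}$, let $p_a(\sigma,e)$ be the probability that, from state $\sigma$ after a proper silent stage, it recites $e$ along with its opponent and then plays $a$. This does not depend on the round. For each $\sigma$ we have $\sum_{e,a}p_a(\sigma,e)\le1$, because these are the probabilities of disjoint events when the machine's own bits are echoed back to it. Put $q_a=E^{-1}\sum_e\max_\sigma p_a(\sigma,e)$. Then $q_C+q_D\le K'/E$. In any round, the probability that the deviator plays $a$ while its opponent plays $C$ is at most $q_a$.

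The deviator's total payoff exceeds $3R$ only if it plays $D$ against $C$ in the last round, and then by at most 2. If the first round is not $(C,C)$, its total is at most $5-3(R-1)\le3R-4$. Its expected gain is therefore at most
\[
2q_D-4(1-q_C)\le\lambda E\,(q_C+q_D-1)\le\lambda(K'-E),
\]
which is the change in its charge for memory.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that an arbitrarily small price for memory lets two players reproduce exactly any strictly individually rational communication equilibrium with rational probabilities. The result leaves several questions open.
\begin{itemize}
\item We charge only for memory capacity. Our proof does not cover an additional charge for time or for coin tosses, or a charge for the memory used in a particular run. Which of these costs permit exact implementation?
\item Our solution concept is Nash equilibrium, and the punishments $\tau_i$ need not be credible. It would be interesting to know what can be implemented under sequential rationality, given that the machines have imperfect recall.
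\item Theorem~\ref{thm:limit} does not describe the limit for games of incomplete information that have no strictly individually rational communication equilibrium.
\item With more players, a coalition could pool its memory and store the recited string only once. Is there a form of Lemma~\ref{lem:forget} that withstands coalitions?
\item Our conversations are very long, and we have not tried to shorten them. What is the least expected length of an exact implementation at price $\lambda$?
\end{itemize}

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt\parsep0pt}
\item Abraham, I., D. Dolev, R. Gonen, and J. Y. Halpern (2006). Distributed computing meets game theory: robust mechanisms for rational secret sharing and multiparty computation. In \emph{Proc.\ PODC}.
\item Aumann, R. J. (1974). Subjectivity and correlation in randomized strategies. \emph{Journal of Mathematical Economics 1}, 67--96.
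\item Aumann, R. J. and S. Hart (2003). Long cheap talk. \emph{Econometrica 71}, 1619--1660.
\item Aumann, R. J. and M. Maschler (1995). \emph{Repeated Games with Incomplete Information}. MIT Press.
\item B\'ar\'any, I. (1992). Fair distribution protocols or how the players replace fortune. \emph{Mathematics of Operations Research 17}, 327--340.
\item Beaver, D. (1995). Precomputing oblivious transfer. In \emph{Proc.\ CRYPTO}.
\item Ben-Porath, E. (1998). Correlation without mediation: expanding the set of equilibrium outcomes by ``cheap'' pre-play procedures. \emph{Journal of Economic Theory 80}, 108--122.
\item Cachin, C., C. Cr\'epeau, and J. Marcil (1998). Oblivious transfer with a memory-bounded receiver. In \emph{Proc.\ FOCS}.
\item Coretti, S., Y. Dodis, S. Guo, and J. Steinberger (2018). Random oracles and non-uniformity. In \emph{Proc.\ EUROCRYPT}.
\item Dodis, Y., S. Halevi, and T. Rabin (2000). A cryptographic solution to a game theoretic problem. In \emph{Proc.\ CRYPTO}.
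\item Dodis, Y., W. Quach, and D. Wichs (2023). Speak much, remember little: cryptography in the bounded storage model, revisited. In \emph{Proc.\ EUROCRYPT}.
\item Forges, F. (1986). An approach to communication equilibria. \emph{Econometrica 54}, 1375--1385.
\item Forges, F. (1990). Universal mechanisms. \emph{Econometrica 58}, 1341--1364.
\item Gerardi, D. (2004). Unmediated communication in games with complete and incomplete information. \emph{Journal of Economic Theory 114}, 104--131.
\item G\"o\"os, M., S. Lovett, R. Meka, T. Watson, and D. Zuckerman (2016). Rectangles are nonnegative juntas. \emph{SIAM Journal on Computing 45}, 1835--1869.
\item Halpern, J. Y. and R. Pass (2008). Game theory with costly computation. arXiv:0809.0024.
\item Halpern, J. Y. and R. Pass (2015). Algorithmic rationality: game theory with costly computation. \emph{Journal of Economic Theory 156}, 246--268.
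\item Halpern, J. Y. and V. Teague (2004). Rational secret sharing and multiparty computation. In \emph{Proc.\ STOC}.
\item Hub\'a\v{c}ek, P., J. B. Nielsen, and A. Rosen (2013). Limits on the power of cryptographic cheap talk. In \emph{Proc.\ CRYPTO}.
\item Ishai, Y., E. Kushilevitz, S. Meldgaard, C. Orlandi, and A. Paskin-Cherniavsky (2013). On the power of correlated randomness in secure computation. In \emph{Proc.\ TCC}.
\item Maurer, U. M. (1992). Conditionally-perfect secrecy and a provably-secure randomized cipher. \emph{Journal of Cryptology 5}, 53--66.
\item Myerson, R. B. (1982). Optimal coordination mechanisms in generalized principal--agent problems. \emph{Journal of Mathematical Economics 10}, 67--81.
\item Neyman, A. (1985). Bounded complexity justifies cooperation in the finitely repeated prisoners' dilemma. \emph{Economics Letters 19}, 227--229.
\item Papadimitriou, C. H. and M. Yannakakis (1994). On complexity as bounded rationality. In \emph{Proc.\ STOC}.
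\item Perito, D. and G. Tsudik (2010). Secure code update for embedded devices via proofs of secure erasure. In \emph{Proc.\ ESORICS}.
\item Rubinstein, A. (1986). Finite automata play the repeated prisoner's dilemma. \emph{Journal of Economic Theory 39}, 83--96.
\item Urbano, A. and J. E. Vila (2002). Computational complexity and communication: coordination in two-player games. \emph{Econometrica 70}, 1893--1927.
\item Urbano, A. and J. E. Vila (2004). Computationally restricted unmediated talk under incomplete information. \emph{Economic Theory 23}, 283--320.
\item Vida, P. and F. Forges (2013). Implementation of communication equilibria by correlated cheap talk: the two-player case. \emph{Theoretical Economics 8}, 95--123.
\end{list}
\endgroup

\end{document}
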